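# The Price of a Polynomial Progress Measure: Exponential Case Splitting in a Formal Model of E-matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Garcia and Summers give an operational semantics for E-matching and prove that a set theory axiomatisation derived from Dafny and Viper terminates in it. Their progress measure bounds the instantiations on each trace by a polynomial. A trace is only one branch of a search, however, and a refutation must close every branch. We ask whether better triggers, further lemmas or auxiliary symbols can make the whole search short while keeping such a bound.

We consider refutations built from reachable states of their model, with case splits and reuse of refuted states, and without theory solvers. Take any finite axiomatisation that is consistent with the set axioms and makes polynomially many instantiations per trace. We prove that the pigeonhole principle for $n$ holes, written with unions and intersections, then needs refutations of size $2^{\Omega(n^{1/4})}$, and tree-like refutations of size $2^{\Omega(n)}$. Without the assumption on traces, either the refutation size or the trace length on inputs of comparable size is $2^{\Omega(n^{1/5})}$. Two constructions mark the limits of this result. An axiomatisation with one matching loop has refutations of size $O(n^4)$. An axiomatisation with polynomial traces has resolution proofs of length $O(n^4)$ if the solver may leave the model, by keeping instances after undoing the decisions that triggered them.

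## 1 Introduction

Program verifiers describe sets and similar types to an SMT solver by quantified axioms. The solver instantiates an axiom when terms matching one of its *triggers* are known, a mechanism called *E-matching*. Poorly chosen triggers cause *matching loops*, in which instances keep enabling further instances.

Ge, Garcia and Summers [10] show how to prove that this never happens. They model a solver by a transition system and construct a progress measure for an axiomatisation of sets. The measure counts possible instantiations over a forecast of the terms that can arise, and it is polynomial in the input. Their triggers are more permissive than those of Dafny and Viper, so they also show that there is room to strengthen an axiomatisation without losing termination.

How much can be gained in this way? The measure controls one sequence of decisions, whereas a solver that reports unsatisfiability must also try the alternatives. Additional terms can shorten that search, because a case split on a well-chosen term can replace many splits on the input atoms. The author of an axiomatisation may introduce any sorts, functions, lemmas and triggers for this purpose. We prove a limit that applies to all such designs.

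We make three contributions:

1. We prove an unconditional trade-off between trace length and refutation size. It holds for every finite axiomatisation consistent with the set axioms, and for refutations that consist of reachable states of the model. In particular, polynomially many instantiations per trace force exponential refutations of the pigeonhole principle (Theorem 1).
2. We give an axiomatisation with one matching loop that refutes the same inputs in polynomial size (Theorem 2). On these inputs it is exponentially better than every sound axiomatisation with a polynomial measure.
3. We show that the restriction to reachable states is necessary. A solver that keeps instances after backtracking can have polynomial proofs from an axiomatisation with polynomial traces (Theorem 3). It cannot if every atom and instance involves only a bounded number of pigeons (Proposition 1).

Our argument builds on the switching lemma for the pigeonhole principle [13,15] and on Cook's extended resolution proof [7]. The main new step is to extract, from a bound on trace length alone, a form of locality to which a switching argument applies. Sec. 6 gives a fuller comparison.

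## 2 Problem Statement

We first describe the hard inputs, and then the obstacles to a bound that covers all axiomatisations.

### 2.1 Traces and Searches

**Example 1.** Let $n\ge2$. Call $0,\dots,n$ *pigeons* and $1,\dots,n$ *holes*. Take an element constant $e$, and a set constant $a_{p,h}$ for each pigeon $p$ and hole $h$. Write $U_{p,1}$ for $a_{p,1}$ and $U_{p,h}$ for $\mathit{union}(U_{p,h-1},a_{p,h})$. The input $L_n$ consists of the literals

$$\mathit{member}(e,U_{p,n})\quad\text{for all }p,\qquad\quad \neg\mathit{member}(e,\mathit{inter}(a_{p,h},a_{q,h}))\quad\text{for all }p<q\text{ and }h.$$

It is unsatisfiable in set theory and has size $N_n=\Theta(n^3)$. An expression *mentions* $p$ if it contains some $a_{p,h}$. Each literal of $L_n$ mentions at most two pigeons.

**Example 2.** Suppose that a predicate $G$ marks terms standing for Boolean formulas. The axiom

$$\forall y,z.\,[G(y),G(z)]\;G(\mathit{nand}(y,z))$$

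is a matching loop. It also makes every Boolean circuit available for case splitting, and $L_n$ has a short proof that splits on the gates of one particular circuit. One might try to tame the loop, so that each trace builds only polynomially many gates while the useful circuits remain available. Our lower bound shows that this is impossible within the model.

### 2.2 Objectives for a Lower Bound

For a fixed axiomatisation, one can list the possible instances and appeal to a propositional lower bound. To cover all axiomatisations, we must answer three questions:

1. What does a bound on trace length say about the terms in a state? They may be deep and may mention every pigeon.
2. How can we give meaning to arbitrary auxiliary symbols, and to equalities between auxiliary terms, when the input has no model?
3. How can we handle searches that reuse refuted states?

Sec. 3 fixes the model, and the three parts of Sec. 4 answer these questions in order.

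## 3 Refutations in the Operational Semantics

We recall the semantics of [10] and add a notion of refutation.

### 3.1 Preliminaries

Signatures are many-sorted and all symbols other than equality are uninterpreted. Atoms do not occur inside terms. An *axiomatisation* $W$ is a finite set of tagged universal quantifiers. Each has a conjunction of clauses as its body, and one or more triggers. A trigger is a set of terms or predicate atoms that contains all the quantified variables.

We write $W_{\mathrm{set}}$ for the set axioms of [10, Appx. C.1]. All signatures below include that of $W_{\mathrm{set}}$. An *input* is a finite set of ground literals over the signature and additional constants. Its size is its number of symbol occurrences.

**Definition 1 (Soundness).** $W$ is *sound* if $W\cup W_{\mathrm{set}}$, with triggers ignored, has a first-order model.

A sound axiomatisation need not contain $W_{\mathrm{set}}$, and it may use any auxiliary sorts and symbols.

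### 3.2 States and Transitions

An *E-interface* $E$ is a finite set of ground literals. A predicate literal is stored as an equation between its atom and $\top$ or $\bot$, and $\top\ne\bot$ is always present.

The *known* terms and atoms are those occurring in $E$, closed under taking subterms and under replacing a subterm by a congruent one. Here congruence is generated by the equations of $E$. As in [10, Example 1], occurrences in disequations count. We write $t\sim t'$, and say that the two are *known equal*, if they are known and congruent.

An equation *holds* in $E$ if its sides are known equal. A disequation holds if its sides are known equal to those of a disequation in $E$. The interface is *inconsistent* if an equation and its negation both hold. A clause is *verified* if one of its disjuncts holds. Two interfaces are *equivalent* if every literal of each holds in the other.

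**Definition 2 (States and Transitions).** A state is a triple $(A,E,H)$ of a clause set, an E-interface and a history. The initial state for an input $L$ is $(\emptyset,L,\emptyset)$. There are two kinds of transition.

- **(inst)** Choose a quantifier $\alpha$ and terms $\vec r$ under which one of its triggers is known, such that $H$ has no entry $(\alpha:\vec r\,')$ with $\vec r\,'\sim\vec r$. Add $(\alpha:\vec r)$ to $H$. Add the instances of the body's unit clauses to $E$, and those of its other clauses to $A$.
- **(split)** Add to $E$ any non-empty set of disjuncts of unverified clauses of $A$.

The two remaining transitions of [10] only end a trace, so we omit them. As in [10], there is no fairness condition and no theory solver.

### 3.3 Nested Quantifiers

We identify copies of an inner quantifier whose tag parameters are known equal, following [10, Sec. 3.6]. We use this identification also when deciding whether a clause is verified.

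An inner quantifier with tag $\tau(\vec x)$ then behaves like a fresh atom $\tau(\vec x)$. We replace it by that atom, and add a top-level quantifier over its own variables and $\vec x$. The new quantifier has $\tau(\vec x)$ as its *guard*, and it can be instantiated only if the instance of the guard holds. In a model, $\tau$ denotes the truth of the inner quantifier, so a body is true whenever its guard is. From now on all axiomatisations are in this form. Guards do not occur in inputs.

### 3.4 Trace Bounds and Refutations

**Definition 3 (Trace Bound).** $T_W(N)\in\mathbb N\cup\{\infty\}$ is the supremum of the number of (inst) steps over all traces from inputs of size at most $N$.

A progress measure in the style of [10] bounds $T_W$. For $W_{\mathrm{set}}$ the bound is polynomial (see also Appx. D.2).

**Definition 4 (Refutations).** A *refutation* of $L$ from $W$ is a finite rooted acyclic graph whose nodes are labelled by states reachable from $L$. The root carries the initial state. A node labelled $s$ is of one of four kinds:

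- *Conflict:* the interface of $s$ is inconsistent, and there are no children.
- *Instantiation:* its only child is obtained from $s$ by (inst).
- *Case split:* for some unverified clause of $s$, it has one child per disjunct, obtained by adding that disjunct.
- *Reuse:* its only child is any reachable state whose interface literals all hold in $s$.

The *size* is the number of nodes. A refutation is *tree-like* if the graph is a tree.

Reuse allows a solver to cache refuted states and to apply them under weaker assumptions. The trace that makes a reused state reachable is not counted in the size. Branching on an atom and its negation is obtained by putting a clause $\varphi\vee\neg\varphi$ in $W$. Our results then apply with the trace bound of the enlarged axiomatisation.

## 4 Proving the Lower Bound

Fix a sound $W$. Let $v\ge1$ bound the number of variables of a quantifier, and let $c\ge1$ bound the number of subterms of a body. Unless stated otherwise, reachable means reachable from $L_n$. The proofs for this section are in Appx. A to C.

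### 4.1 Essential Pigeons

**Definition 5 (Essential Pigeons).** For a term $t$ known in $E$, the set $\mathrm{ess}_E(t)$ consists of the pigeons mentioned by *every* term known equal to $t$.

**Idea 1.** *The trace bound also holds for an input with several copies of each pigeon. Replaying a trace for all choices of copies multiplies a class of terms once for each essential pigeon.*

**Lemma 1 (Copying).** *If $E$ is the interface of a reachable state and $t$ is a term known in $E$, then for every $m\ge2$,*

$$m^{|\mathrm{ess}_E(t)|}\;\le\; m^2N_n+c\,T_W(m^2N_n).$$

Call an integer $K\ge2$ *admissible* if $K\ge v\,|\mathrm{ess}_E(t)|$ for all such $E$ and $t$. If $T_W(N)=O(N^D)$ for an integer $D\ge1$, then letting $m$ grow shows that $K=2Dv$ is admissible for every $n$.

**Example 3.** A class with few essential pigeons need not contain a simple term. Let $t_0$ be an auxiliary constant and $t_{j+1}=f(t_j,a_{2j,1})$. Let $E$ consist of the equations $t_{j+1}=f(t_j,a_{2j+1,1})$ for $j<k$. Every term known equal to $t_k$ mentions $k$ pigeons, yet $\mathrm{ess}_E(t_k)=\emptyset$.

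### 4.2 Local Values

Example 3 prevents us from simplifying terms syntactically, so we work with their values.

**Idea 2.** *A value that is determined by the holes of one small set of pigeons, and also by those of another, is determined by the holes of the common pigeons.*

Fix $K\ge2$ and a model $\mathfrak M$ of $W\cup W_{\mathrm{set}}$. Interpret $e$ as any element, and put $\mathbf 1=\mathit{singleton}(e)$ and $\mathbf 0=\mathit{empty}$ in $\mathfrak M$. A *matching* is a partial injection from pigeons to holes, viewed as a set of edges. It is *roomy* if it leaves at least $3K$ holes unused.

**Definition 6 (Local Values).** A *local value* over a roomy matching $\rho$ is given by a pair $(S,f)$. Here $S$ is a set of at most $K$ pigeons outside $\operatorname{dom}\rho$. The function $f$ assigns an element of $\mathfrak M$, or a truth value, to each extension of $\rho$ with domain $\operatorname{dom}\rho\cup S$.

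We evaluate $f$ on larger matchings by restriction. Pairs $(S,f)$ and $(S',f')$ give the same value if they agree on all extensions of $\rho$ that cover $S\cup S'$.

**Lemma 2 (Least Supports).** *This identification is an equivalence relation. Every local value has a least set $S$ on which it can be given, called its* support.

**Definition 7 (Forcing).** The value over $\rho$ of $a_{p,h}$ sends $\sigma$ to $\mathbf 1$ if $\sigma(p)=h$, and to $\mathbf 0$ otherwise. Every other symbol, including equality and negation, is applied pointwise in $\mathfrak M$. The result is defined if the arguments have values and their supports together contain at most $K$ pigeons.

The matching $\rho$ *forces* a literal if its value is defined and constantly true. It forces a set of literals if it forces each member, and a state if it forces the interface.

**Lemma 3 (Forcing).** *Every roomy matching forces $L_n$, and forcing is preserved by roomy extensions. If $\rho$ forces $E$, then $E$ is consistent, $\rho$ forces every literal that holds in $E$, and every known term $t$ has a value with support contained in $\mathrm{ess}_E(t)$.*

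Thus a literal of a reachable state depends on few pigeons, but only once the earlier literals are forced. The following definition records this property.

**Definition 8 (Local Sets).** A set of ground literals is *$K$-local* if it can be listed as $\varphi_1,\dots,\varphi_z$, with sets $S_1,\dots,S_z$ of at most $K$ pigeons each, so that the following holds. Whenever a roomy $\rho$ forces $\varphi_1,\dots,\varphi_{j-1}$, the literal $\varphi_j$ has a value over $\rho$ with support contained in $S_j$.

The sets $S_j$ do not depend on $\rho$, which the switching argument requires.

**Lemma 4 (Reachable States).** *Let $K$ be admissible and $s$ reachable.*

1. *The interface of $s$ is $K$-local.*
2. *Let $\rho$ force $s$, and take an instantiation that is enabled in $s$ or recorded in its history. All its literals have values with supports inside one set $S$ of at most $K$ pigeons. At every extension of $\rho$ covering $S$, each of its clauses has a true disjunct.*

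### 4.3 Switching and the Lower Bound Theorem

**Idea 3.** *After a random matching of most pigeons, a local set that can be forced with $d+K$ further edges can almost always be forced with $d$. An adversary can then walk through a small refutation without ever meeting a conflict.*

**Lemma 5 (Switching).** *Let $d\ge2$ be even, with $16K(2d+6K+1)^4\le n$. Consider a finite rooted acyclic graph labelled by $K$-local sets, such that:*

1. *every roomy matching forces the label of the root;*
2. *if a matching with at least $4K$ unused holes forces the label of a node, then some extension by at most $K$ edges forces the label of a child of that node.*

*Then the graph has more than $2^d$ nodes.*

Lemmas 3 and 4 show that refutations satisfy these conditions, and Lemma 1 bounds $K$. Together they give the main result.

**Theorem 1 (Traces versus Refutations).** *Let $W$ be a finite sound axiomatisation, and let refutations be as in Definition 4.*

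1. *If $T_W$ is polynomially bounded, then every refutation of $L_n$ from $W$ has size $2^{\Omega(n^{1/4})}$, and every tree-like refutation has size $2^{\Omega(n)}$.*
2. *In general, a refutation of $L_n$ from $W$ of size $R$ satisfies $\max\{R,\,T_W(4N_n)\}\ge2^{\Omega(n^{1/5})}$.*

*The implied constants depend only on $W$.*

## 5 Escaping the Lower Bound

Part 1 of Theorem 1 assumes short traces and refutations made of reachable states. We show that neither assumption can be dropped. The proofs are in Appx. D.

### 5.1 A Matching Loop

Add a sort of formulas, functions $\mathit{var}$ and $\mathit{nand}$ into it, and predicates $\mathit{val}$ and $G$ on it. Let $W_0$ extend $W_{\mathrm{set}}$ by the following axioms, with equivalences expanded into their usual clauses.

$$\begin{array}{ll}
\text{(seed)}&\forall x,s,t.\,[\mathit{member}(x,\mathit{inter}(s,t))]\;\;G(\mathit{var}(x,s))\wedge G(\mathit{var}(x,t))\\
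\text{(var)}&\forall x,s.\,[\mathit{var}(x,s)]\;\;\mathit{val}(\mathit{var}(x,s))\leftrightarrow\mathit{member}(x,s)\\
\text{(gate)}&\forall y,z.\,[\mathit{nand}(y,z)]\;\;\mathit{val}(\mathit{nand}(y,z))\leftrightarrow\neg(\mathit{val}(y)\wedge\mathit{val}(z))\\
\text{(cut)}&\forall y.\,[G(y)]\;\;\mathit{val}(y)\vee\neg\mathit{val}(y)
\end{array}$$

Let $W_{\mathrm{loop}}$ be $W_0$ together with the axiom of Example 2, which we call (loop).

**Theorem 2 (A Useful Matching Loop).** *$W_{\mathrm{loop}}$ is sound, and $L_n$ has a refutation from $W_{\mathrm{loop}}$ of size $O(n^4)$.*

The next theorem implies that $T_{W_0}$ is polynomially bounded. Deleting (loop) therefore raises the refutation size from polynomial to exponential.

### 5.2 Retained Instances

Add a function $\mathit{name}$ and a predicate $\mathit{skip}$. Let $W_{\mathrm{guess}}$ extend $W_0$ by

$$\begin{array}{ll}
\text{(name)}&\forall x,s,t.\,[\mathit{var}(x,s),\mathit{var}(x,t)]\;\;G(\mathit{name}(x,s,t))\\
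\text{(guess)}&\forall y,z,w.\,[G(y),G(z),G(w)]\;\;\mathit{nand}(y,z)=w\;\vee\;\mathit{skip}(w).
\end{array}$$

In the classification of [10], (guess) is non-generative: a gate becomes known only by joining an existing class. A trace can nevertheless build a large circuit by guessing a name for each gate. The resulting instances of (gate) stay valid when the guesses are undone.

**Theorem 3 (Retaining Instances).** *$W_{\mathrm{guess}}$ is sound and $T_{W_{\mathrm{guess}}}$ is polynomially bounded. For large $n$, there is a trace from $L_n$ with $O(n^3)$ steps whose instances, together with $L_n$, have a propositional resolution refutation of length $O(n^4)$.*

By Theorem 1, the same axiomatisation needs exponential refutations within the model. Solvers that retain instances remain subject to a lower bound if their terms stay narrow.

**Proposition 1 (Narrow Instances).** *Let $W$ be sound and $K\ge2$ a constant. Consider a resolution refutation from $L_n$, ground instances of clauses of $W$ (with the negated guard added, if any), and clauses valid in the theory of equality. If every atom and every instance clause mentions at most $K$ pigeons, then the refutation has length $2^{\Omega(n^{1/4})}$.*

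The condition holds when all terms have bounded height above the subterms of the input, as the forecast terms of [10] do.

## 6 Related Work

The semantics, the set axioms and the forecast method come from Ge, Garcia and Summers [10]. Dross et al. [8] obtain decision procedures from terminating and complete axiomatisations with triggers, and their instantiation trees also describe a whole search. Bansal et al. [2] and Lynch and Miner [14] give conditions under which E-matching decides a theory. These works do not give lower bounds over all axiomatisations. Briefs and Weidenbach [6] extend SMT solving with non-ground clause learning, which our refutations do not include.

Hadarean, Horn and King [11] prove lower bounds for DPLL(T) over a fixed set of atoms. Robere, Kolokolova and Ganesh [19] relate ground SMT solvers to resolution modulo theories, and show that new literals over uninterpreted functions give the power of Frege systems. Sec. 5 shares their idea of using terms as formulas, and takes its short proof from Cook [7]. Theorem 1 concerns the case between these two settings, where new atoms are unrestricted in form but must be produced by triggers. We know of no earlier refutation-size bound for this case.

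Haken [12] proved the pigeonhole principle hard for resolution. Ajtai [1], Pitassi, Beame and Impagliazzo [15], and Krajíček, Pudlák and Woods [13] extended this to bounded-depth Frege systems. Proposition 1 is close to these results, and we claim little novelty for it. They do not apply directly to Theorem 1, where terms have no bound on their depth or on the pigeons they mention.

Lemma 5 adapts Razborov's encoding argument [17], in the form for matchings given by Beame [3] and Thapen [20], to literals that become local only after their predecessors are forced. The tree-like bound uses the adversary method of Pudlák and Impagliazzo [16] and Riis [18]. Our reuse rule is a version of formula caching [4]. Least supports are familiar from nominal sets [9], and bounding supports by counting objects is familiar from choiceless computation [5].

## 7 Conclusion and Future Work

In the model of [10], every sound axiomatisation of sets with polynomially many instantiations per trace needs exponential refutations of inputs that one matching loop makes easy. No choice of triggers, lemmas or auxiliary symbols avoids this. Retaining instances after backtracking can avoid it, so this feature belongs in any extension of the model that aims to predict proof size.

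We have not determined whether termination alone forces large refutations. By Theorem 1, a sound terminating axiomatisation with polynomial refutations of $L_n$ would need exponentially long traces. We also do not claim that the exponents $1/4$ and $1/5$ are optimal, and we have not treated theory solvers such as linear arithmetic.

## A Essential Pigeons

**Proof of Lemma 1.** Take constants $a^i_{p,h}$ for $1\le i\le m$. For a function $g$ from pigeons to $\{1,\dots,m\}$, let $X^g$ be the expression $X$ with each $a_{p,h}$ replaced by $a_{p,h}^{g(p)}$. For a set of literals $E$, put $\widehat E=\bigcup_gE^g$. Each literal of $L_n$ has at most $m^2$ copies, so $\widehat{L_n}$ has size at most $m^2N_n$.

Replacing constants by constants preserves congruence derivations. Hence the $g$-copy of anything that is known or holds in $E$ is known or holds in $\widehat E$. Conversely, erasing superscripts takes a literal that holds in $\widehat E$ to one that holds in $E$.

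*Replaying the trace.* We claim that for each reachable $(A,E,H)$ there is a state $(A^*,E^*,H^*)$, reachable from $\widehat{L_n}$, such that:

- (i) $E^*$ is equivalent to $\widehat E$;
- (ii) for all $(\alpha:\vec r)\in H$ and all $g$, some $(\alpha:\vec r\,')\in H^*$ has $\vec r\,'\sim\vec r^{\,g}$ in $E^*$.

We use induction on the trace. The initial state is immediate.

Consider an (inst) step with entry $(\alpha:\vec r)$, and process the functions $g$ in turn. By (i), the copied trigger is known and the copied guard holds. If the history permits, instantiate $\alpha$ with $\vec r^{\,g}$. Otherwise $\alpha$ has already been instantiated with a tuple known equal to $\vec r^{\,g}$, and the copied unit literals already hold by congruence. Once every $g$ has been processed, (i) and (ii) hold again.

Consider a (split) step. Let $\varphi$ be a selected disjunct of an unverified clause $C$, which came from the entry $(\alpha:\vec r)$. For each $g$, (ii) supplies an entry $(\alpha:\vec r\,')$. Let $C'\in A^*$ and $\varphi'$ be its corresponding clause and disjunct. If $C'$ were verified, then $C^g$ would be verified by congruence, and erasing superscripts would show that $C$ is verified in $E$. So all these clauses $C'$ are unverified, and a single (split) step can add all the literals $\varphi'$. Adding $\varphi'$ is equivalent to adding $\varphi^g$. This proves the claim.

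*An upper bound on classes.* A term occurring in an added literal is either an instance of a subterm of a body, or a subterm of a term that was known when the instance was made. By induction along the trace, every term known in $E^*$ is therefore known equal to a subterm of $\widehat{L_n}$, or to the instance of a body subterm under an entry of $H^*$. So there are at most $m^2N_n+c\,T_W(m^2N_n)$ classes of known terms.

*A lower bound on classes.* Write $[t]$ for the class of $t$ in $E$, and note that $\mathrm{ess}_E(t)$ depends only on $[t]$. If $F(t_1,\dots,t_j)$ is known and $F$ is not one of the $a_{p,h}$, then

$$\mathrm{ess}_E(F(t_1,\dots,t_j))\subseteq\textstyle\bigcup_i\mathrm{ess}_E(t_i),$$

because a pigeon that can be avoided in every argument can be avoided in the whole term.

Define an algebra whose elements are the pairs $([t],\gamma)$ with $\gamma:\mathrm{ess}_E(t)\to\{1,\dots,m\}$, together with a default element of each sort. Interpret $a^i_{p,h}$ as $[a_{p,h}]$ paired with the constant function $i$. Any other symbol $F$ sends $([t_1],\gamma_1),\dots,([t_j],\gamma_j)$ to

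$$\Bigl([F(\vec t\,)],\;\bigl(\textstyle\bigcup_i\gamma_i\bigr)\restriction\mathrm{ess}_E(F(\vec t\,))\Bigr)$$

if $F(\vec t\,)$ is known and $\bigcup_i\gamma_i$ is a function. Otherwise it returns the default element.

By induction on a known term $t$, the copy $t^g$ denotes $([t],\,g\restriction\mathrm{ess}_E(t))$. The algebra therefore satisfies every equation between terms in $\widehat E$. Atoms do not occur inside terms, so only these equations contribute to the congruence on terms. Hence $t^g\sim t^{g'}$ in $E^*$ implies that $g$ and $g'$ agree on $\mathrm{ess}_E(t)$. The copies of $t$ thus lie in at least $m^{|\mathrm{ess}_E(t)|}$ classes. ∎

## B Local Values

**Proof of Lemma 2.** Reflexivity and symmetry are clear. For transitivity, suppose that $(S,f)$ agrees with $(S',f')$, and the latter with $(S'',f'')$. An extension of $\rho$ by $S\cup S''$ can be extended to cover $S'$, since $\rho$ leaves $3K$ holes unused. All three functions agree there.

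For least supports, it suffices to show that a value given by both $(S,f)$ and $(S',f')$ can be given on $S\cap S'$. Let $\sigma$ and $\tau$ be extensions of $\rho$ by $S$ that agree on $S\cap S'$. Together they use at most $2K$ new holes. Extend both in the same way, sending $S'\setminus S$ to holes that neither uses. The results $\sigma^+$ and $\tau^+$ agree on $S'$, so

$$f(\sigma)=f'(\sigma^+)=f'(\tau^+)=f(\tau).$$

Thus $f$ depends only on the holes of $S\cap S'$. ∎

The next three facts follow from Definition 7 by structural induction.

- **(V1)** If an expression has a value, its support consists of pigeons that the expression mentions.
- **(V2)** If an expression has a value over $\rho$, then over any roomy extension it has the restriction of that value. Supports can only shrink under restriction, so the value stays defined.
- **(V3)** Let $\vec r$ have values with supports inside a set $S$ of at most $K$ pigeons. Then every term or literal of $W$, instantiated with $\vec r$, has a value with support inside $S$, computed pointwise in $\mathfrak M$.

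**Proof of Lemma 3.** Each literal of $L_n$ mentions at most $2\le K$ pigeons, so it has a value. In $\mathfrak M$, the element $e$ belongs to $\mathbf 1$ and not to $\mathbf 0$, and membership respects union and intersection. A matching that covers $p$ makes some $a_{p,h}$ equal to $\mathbf 1$. A matching that covers $p$ and $q$ never makes both $a_{p,h}$ and $a_{q,h}$ equal to $\mathbf 1$. So $L_n$ is forced. Preservation by extensions is (V2).

Now let $\rho$ force $E$. Everything occurring in $E$ has a value, and the two sides of each equation have the same value. Subterms of an expression with a value have values. Replacing a subterm by one with the same value preserves both definedness and the value. So all known terms and atoms have values, and those known equal have the same value.

It follows that every literal holding in $E$ is forced. A literal and its negation cannot both be forced, so $E$ is consistent. Finally, if $p\notin\mathrm{ess}_E(t)$, then $t$ has the same value as a term that does not mention $p$. By (V1), $p$ is outside the support. ∎

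**Proof of Lemma 4.** We begin with part 2. Let $(\alpha:\vec r)$ be the instantiation, and let $E$ be the interface of $s$. Interfaces only grow along a trace, so in both cases the terms $\vec r$ are known in $E$ and the guard holds. Put $S=\bigcup_i\mathrm{ess}_E(r_i)$. Admissibility gives $|S|\le K$. By Lemma 3 and (V3), all literals of the instance have values with supports inside $S$. The guard is forced, and $\mathfrak M$ satisfies the body whenever it satisfies the guard. So every clause is true at every extension covering $S$.

For part 1, fix a trace to $s$. List the literals of $L_n$ first, each with the set of pigeons it mentions. List the remaining literals in the order in which they were added. Such a literal $\varphi_j$ belongs to an instantiation $(\alpha:\vec r)$ made in a state with interface $E'\subseteq\{\varphi_1,\dots,\varphi_{j-1}\}$. Put $S_j=\bigcup_i\mathrm{ess}_{E'}(r_i)$. A matching that forces the predecessors of $\varphi_j$ forces $E'$, so the argument for part 2 applies with this set. ∎

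## C The Lower Bound

**Proof of Lemma 5.** Put $\ell=2d+6K$. The hypothesis gives $\ell\le n/2$. Let $\mathcal U_j$ be the set of matchings with exactly $j$ unused holes. We write unions of matchings by juxtaposition.

For $\rho\in\mathcal U_\ell$, the *cost* of a set of literals is the least number of edges whose addition to $\rho$ gives a roomy matching that forces the set. The cost is infinite if no such matching exists.

*Claim.* For a fixed $K$-local set $E$, the fraction of $\rho\in\mathcal U_\ell$ for which $E$ has cost in $(d,d+K]$ is less than $2^{-d}$.

The claim implies the lemma. Suppose that there are at most $2^d$ nodes. Then for some $\rho$, no label has cost in $(d,d+K]$. The root has cost $0$. By condition 2, a node of cost at most $d$ has a child of cost at most $d+K$, and hence of cost at most $d$. This gives an infinite path in a finite acyclic graph, which is impossible.

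To prove the claim, fix a listing of $E$ as in Definition 8. Suppose that $E$ has cost in $(d,d+K]$ for $\rho$. Choose $\mu\supseteq\rho$ that forces $E$ and has at most $d+K$ further edges.

*Construction.* We build matchings $\sigma_1,\pi_1,\sigma_2,\pi_2,\dots$ with $|\pi_i|\le2|\sigma_i|$. We maintain that $\rho_i=\rho\pi_1\cdots\pi_{i-1}$ is a matching compatible with $\mu$. Stage $i$ is carried out as long as $\sum_{j<i}|\sigma_j|\le d/2$.

At stage $i$, the matching $\rho_i$ adds at most $d$ edges to $\rho$, so it does not force $E$. Let $\psi_i$ be the first literal it does not force, and let $P_i$ be the set of pigeons listed with $\psi_i$. By locality, $\psi_i$ has a value over $\rho_i$ with support inside $P_i$. This value is not constantly true. So there is a matching $\sigma_i$ with domain $P_i\setminus\operatorname{dom}\rho_i$ such that $\rho_i\sigma_i$ is a matching that forces $\neg\psi_i$.

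The matching $\rho_i\cup\mu$ leaves at least $\ell-(2d+K)=5K$ holes unused. If $\sigma_i$ were empty, this roomy matching would force both $\psi_i$ and $\neg\psi_i$. Hence $1\le|\sigma_i|\le K$.

Extend $\rho_i\cup\mu$ by at most $2K$ edges, so that it covers every pigeon and every hole of $\sigma_i$. Let $\pi_i$ consist of the edges of the resulting matching that meet those pigeons and holes. Then $|\pi_i|\le2|\sigma_i|$, the matching $\pi_i$ shares no vertex with $\rho_i$, and $\rho_{i+1}$ is compatible with $\mu$.

Let $w$ be the last stage and $b=\sum_{i\le w}|\sigma_i|$, so that $d/2<b\le d/2+K$. For $j>i$, the matching $\sigma_j$ avoids the vertices of $\rho_i\pi_i$, and these include the vertices of $\sigma_i$. Therefore

$$\tau_i=\rho_i\sigma_i\sigma_{i+1}\cdots\sigma_w$$

is a matching. It adds at most $2b\le d+2K$ edges to $\rho$, so it is roomy. Also $\tau_1\in\mathcal U_{\ell-b}$.

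*Encoding.* We encode $\rho$ by $\tau_1$ and one record for each edge of $\sigma_1,\dots,\sigma_w$, in order. The record for an edge of $\sigma_i$ gives:

- the position of its pigeon in $P_i$;
- whether it is the last edge of $\sigma_i$;
- the partners under $\pi_i$ of its pigeon and of its hole, as positions among the holes and pigeons unused by $\tau_i\setminus\sigma_i$.

The last item makes sense because $\pi_i$ shares no vertex with $\tau_i\setminus\sigma_i=\rho_i\sigma_{i+1}\cdots\sigma_w$. There are at most $2K(\ell+1)^2$ possible records.

*Decoding.* The matching $\tau_i$ extends $\rho_i\sigma_i$, so it forces all predecessors of $\psi_i$ and also $\neg\psi_i$. Thus $\psi_i$ is the first literal that $\tau_i$ does not force, and $\tau_i$ determines $P_i$. The records then determine $\sigma_i$ and $\pi_i$, and hence $\tau_{i+1}=(\tau_i\setminus\sigma_i)\cup\pi_i$. Starting from $\tau_1$, we recover every $\sigma_i$, and so $\rho$.

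*Counting.* A member of $\mathcal U_j$ has $j(j+1)$ extensions by one edge, and a member of $\mathcal U_{j-1}$ has $n-j+1$ edges. So for $1\le j\le\ell$,

$$\frac{|\mathcal U_{j-1}|}{|\mathcal U_j|}=\frac{j(j+1)}{n-j+1}\le\frac{2(\ell+1)^2}{n}.$$

The fraction in the claim is therefore at most

$$\sum_{b>d/2}\left(\frac{4K(\ell+1)^4}{n}\right)^{b}\le\sum_{b>d/2}4^{-b}<2^{-d}.\qquad∎$$

**Proof of Theorem 1.** Let $K$ be admissible, and let a roomy $\rho$ force a node of a refutation.

- By Lemma 3, the node is not a conflict.
- At a reuse node, $\rho$ forces the child, again by Lemma 3.
- At an instantiation node, the new literals are unit clauses. So $\rho$ forces the child by Lemma 4(2).
- At a case split, take the set $S$ from Lemma 4(2). Every roomy extension of $\rho$ by $S$ forces a disjunct, and hence a child.

The interfaces are $K$-local by Lemma 4(1), so Lemma 5 applies to the refutation.

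*Tree-like refutations.* Suppose that $\rho$ forces a node and leaves at least $(3+j)K$ holes unused. We show, by induction on the height of the node, that its subtree has at least $2^j$ leaves. This is trivial for $j=0$. If $\rho$ forces a child, we apply the induction hypothesis to that child.

Otherwise the node is a case split with no forced disjunct. Choose an extension $\sigma$ of $\rho$ by $S$, and a disjunct $\varphi$ true at $\sigma$. Since $\varphi$ is not forced, it is false at another such extension $\sigma'$, where a different disjunct must be true. So $\sigma$ and $\sigma'$ force different children. Each leaves at least $(2+j)K$ holes unused, so both subtrees have at least $2^{j-1}$ leaves.

For $n\ge3K$, the empty matching at the root gives size at least $2^{\lfloor n/K\rfloor-3}$.

*Part 1.* By Lemma 1, a constant $K$ is admissible. This gives the tree-like bound. Lemma 5 applies with $d=\Omega(n^{1/4})$, which gives the general bound.

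*Part 2.* For large $n$, put $K=\lfloor n^{1/5}/20\rfloor$ and $d=2K$. Then $16K(10K+1)^4\le n$. If $K$ is admissible, Lemma 5 gives $R>2^{2K}$. If it is not, some known term has more than $K/v$ essential pigeons. Lemma 1 with $m=2$ then gives $T_W(4N_n)\ge(2^{K/v}-4N_n)/c$. ∎

## D The Constructions

We use the following theorem of Cook [7]. The clauses $\bigvee_hx_{p,h}$ and $\neg x_{p,h}\vee\neg x_{q,h}$ (for $p<q$) have an extended resolution refutation of length $O(n^4)$. It uses $O(n^3)$ extension variables, each defined from a bounded number of earlier variables.

Express each definition by a bounded number of NAND gates, identify gates with the same inputs, and remove tautologies. We obtain a circuit with $O(n^3)$ gates, and a resolution refutation $\Pi_n$ of length $O(n^4)$ from the pigeonhole clauses and the gate clauses.

Represent the input wire $x_{p,h}$ by the term $\mathit{var}(e,a_{p,h})$. Represent a gate by $\mathit{nand}$ applied to the terms of its inputs. Distinct wires get distinct terms, and these terms have total size $O(n^3)$ when subterms are shared. We read each variable of $\Pi_n$ as $\mathit{val}$ applied to its term.

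All the axiomatisations of Sec. 5 are sound. Take a powerset model of $W_{\mathrm{set}}$ and interpret the formula sort as the two truth values. Let $\mathit{var}$, $\mathit{nand}$ and $\mathit{val}$ be membership, NAND and truth. Make $G$ and $\mathit{skip}$ true everywhere, and interpret $\mathit{name}$ arbitrarily.

We need two axioms of $W_{\mathrm{set}}$. Each has the atom of its first disjunct as a trigger.

$$\begin{array}{ll}
\text{(union-elim)}&\neg\mathit{member}(x,\mathit{union}(s,t))\vee\mathit{member}(x,s)\vee\mathit{member}(x,t)\\
\text{(inter-intro)}&\mathit{member}(x,\mathit{inter}(s,t))\vee\neg\mathit{member}(x,s)\vee\neg\mathit{member}(x,t)
\end{array}$$

### D.1 A Matching Loop

**Proof of Theorem 2.** From the initial state, instantiate (seed) for each negative input literal, and (var) for each input wire. Then instantiate (loop) and (gate) for each gate in topological order, and (cut) for each wire. No equations between terms arise, so the history blocks none of these $O(n^3)$ steps. Call the resulting state $s^\circ$. Its interface consists of $L_n$ and positive $G$-literals.

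For a clause $C$ of $\Pi_n$, let $s_C$ be $s^\circ$ with the negations of the literals of $C$ added. It is reachable by splitting instances of (cut). For the empty clause, $s_C=s^\circ$. We continue the graph below each $s_C$ as follows.

- *$C$ is a resolvent.* Its pivot does not occur in $C$, so the pivot's instance of (cut) is unverified. Split on it. Each child is a reuse node leading to $s_{C'}$ for one of the two premises $C'$.
- *$C$ is a gate clause.* Split on this clause, which came from (gate). Every child is a conflict.
- *$C$ is $\neg x_{p,h}\vee\neg x_{q,h}$.* Two splits on clauses of (var) add $\mathit{member}(e,a_{p,h})$ and $\mathit{member}(e,a_{q,h})$, and their other children are conflicts. Instantiate (inter-intro) and split on it. Every child is a conflict.
- *$C$ is $\bigvee_hx_{p,h}$.* In the same way, $n$ splits add $\neg\mathit{member}(e,a_{p,h})$ for all $h$. For $h=n,\dots,2$, instantiate (union-elim) on $\mathit{member}(e,U_{p,h})$ and split. All children are conflicts except the one adding $\mathit{member}(e,U_{p,h-1})$. For $h=2$ that child is a conflict too.

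The graph is acyclic because $\Pi_n$ is, and it has $O(n^4)$ nodes. ∎

### D.2 Retained Instances

**Proof of Theorem 3.** *The trace bound.* We use the forecast method of [10], with $\mathit{empty}$ added to the forecast. For an input of size $N$, let $\Gamma$ consist of:

- the subterms of the input, and $\mathit{empty}$;
- the Skolem functions of $W_{\mathrm{set}}$, which map sets to elements, applied to the set terms in the first item;
- $\mathit{var}$ and $\mathit{name}$ applied to the element and set terms in the first two items.

Then $|\Gamma|$ is polynomial in $N$. We show by induction on a trace that every known term is known equal to a member of $\Gamma$. By inspection of the axioms, each non-variable subterm of a body is of one of three kinds.

1. It occurs in every trigger of its axiom, so its instance is already known.
2. It is $\mathit{empty}$, or it applies a Skolem function, $\mathit{var}$ or $\mathit{name}$ to variables. By the induction hypothesis, its instance is congruent to a member of $\Gamma$.
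3. It is $\mathit{nand}(y,z)$ in (guess), or $\mathit{diff}(\mathit{union}(s_1,s_2),s_i)$ in the axiom (union-disjoint) of $W_{\mathrm{set}}$. The only literal containing it equates it with a variable, so its instance joins an existing class when that literal is added.

This completes the induction. Each instantiation therefore uses a tuple known equal to a tuple over $\Gamma$. The history prevents a later instantiation of the same quantifier from using a tuple known equal to that one. So a trace has $O(|\Gamma|^v)$ instantiations.

*The trace.* Instantiate (seed) and (var) as in Appx. D.1. The axiom (name) now offers $n^2(n+1)^2$ distinct names, which exceeds the number of gates for large $n$.

Process the gates in topological order. For a gate with input terms $t$ and $t'$, use (name) to create an unused name $w$. Instantiate (guess) with $(t,t',w)$, select the disjunct $\mathit{nand}(t,t')=w$, and instantiate (gate) with $(t,t')$. The equation makes $G(\mathit{nand}(t,t'))$ known, so the triggers for later gates match.

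These steps are all permitted. At any stage, take the term algebra, modified so that each name already assigned denotes its gate term. This algebra satisfies the equations between terms selected so far, and it keeps the wire terms and the unassigned names distinct. Hence the history blocks no instantiation. No $\mathit{skip}$-literal is ever added, so each (guess) clause is also unverified when it is split.

Finally, instantiate (inter-intro) for each negative input literal. Instantiate (union-elim) along each chain $U_{p,n},\dots,U_{p,2}$, selecting $\mathit{member}(e,U_{p,h-1})$ whenever it is needed to trigger the next instance. The whole trace has $O(n^3)$ steps.

*The resolution proof.* Discard all selected literals and keep the instances. From $L_n$ and the instances of (union-elim), (inter-intro) and (var), resolution derives the pigeonhole clauses in $O(n^3)$ steps. The instances of (gate) are the gate clauses. Now append $\Pi_n$. ∎

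**Proof of Proposition 1.** Take the empty clause as the root, and the premises of a clause as its children. Label each clause by the negations of its literals. Every atom mentions at most $K$ pigeons, so it has a value over every roomy matching. By (V1), the labels are $K$-local. The root has the empty label.

No label of a leaf can be forced. For a literal of $L_n$ this follows from Lemma 3. An instance clause is true in $\mathfrak M$ at every extension covering the at most $K$ pigeons that it mentions. The negation of a clause valid in the theory of equality is an inconsistent interface, by completeness of congruence closure, so Lemma 3 applies again.

If a matching with at least $4K$ unused holes forces the label of a resolvent, extend it to cover the pigeons of the pivot. The extension forces the label of one of the premises. Lemma 5 now applies with $d=\Omega(n^{1/4})$. ∎
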